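\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\diag}{diag}

\title{A fast randomized eigensolver with structured backward errors\\ for banded Hermitian plus low rank matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The eigenvalues of a matrix polynomial expressed in an orthogonal basis can be computed from a block comrade matrix, which is Hermitian plus low rank. For scalar polynomials in the Chebyshev and Jacobi bases, Noferini, Robol and Vandebril showed that this approach is backward stable if the eigensolver commits small relative errors on the Hermitian part and on the two low rank factors separately. Serkh and Rokhlin found such an eigensolver for rank one. We give one for every rank, together with a proof of convergence.

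Let $H$ be an $N\times N$ Hermitian matrix of bandwidth at most $k$, and let $U,V$ be $N\times k$ matrices of arbitrary norms. Our randomized algorithm takes an expected $O(N^2k^2)$ floating point operations, up to logarithmic factors, and its output is always the exact spectrum of a matrix $H+\delta H+(U+\delta U)(V+\delta V)^*$. The three relative errors are bounded by a polynomial in $N$ times $\min\{\eps/\gamma,\sqrt\eps\}$, where $\eps$ is the machine precision and $\gamma$ is the least relative width of $k+1$ consecutive eigenvalues of $H$. Hence doubled precision gives errors of order $\eps$ for all such matrices. For block comrade matrices in the Chebyshev basis, or in any fixed Jacobi basis, working precision is enough. We map these errors back to the coefficients, and obtain a backward stable solver for matrix polynomials in those bases whose expected cost is nearly quadratic in the degree.
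\end{abstract}

\section{Introduction}

Polynomial equations and polynomial eigenvalue problems are usually solved by linearization. One arranges the coefficients in a companion, colleague or comrade matrix, and hands that matrix to an eigensolver. Edelman and Murakami \cite{em} made clear that a backward stable eigensolver is not enough for this purpose. The error on the polynomial may grow with the square of the norm of the coefficients, and the same happens in nonmonomial bases \cite{nn}. The QZ algorithm on a scaled pencil avoids the loss \cite{lvv,nn}, but its cost is cubic in the degree.

Structure offers a way out. Aurentz, Mach, Robol, Vandebril and Watkins \cite{amrvw1} proved that their quadratic time companion QR algorithm is backward stable on the polynomial, because it perturbs the unitary part and the rank one part separately. They went on to treat $k\times k$ matrix polynomials of degree $n$ in the monomial basis, at cost $O(n^2k^3)$ \cite{amrvw2}; see also \cite{bdg}.

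Noferini, Robol and Vandebril \cite{nrv} identified the corresponding requirement for the Chebyshev and Jacobi bases. The linearization has the form $H+UV^*$ with $H$ Hermitian, and the computed eigenvalues should belong to
\begin{equation}\label{eq:goal}
H+\delta H+(U+\delta U)(V+\delta V)^*,
\end{equation}
where each perturbation is small relative to the matrix it perturbs. The hard part is that $\delta H$ must stay small however large $UV^*$ is. They left two problems open: to design such an algorithm for rank one, and to treat matrix polynomials, eigenvectors included.

The first problem has been solved. Casulli and Robol \cite{cr} obtained \eqref{eq:goal} up to a computable amplification factor, and Serkh and Rokhlin \cite{sr} obtained it without such a factor. Both results are for rank one. As is customary for the QR algorithm, their operation counts presume a bounded number of sweeps per eigenvalue.

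A matrix polynomial of size $k$ leads to rank $k$, and here a new obstacle appears. Fast QR algorithms recover most entries of $H$ as products of a row of $U$ and a row of $V$. For $k=1$ such a product has a small relative error. For $k>1$ it is an inner product, in which terms of size $\norm U\norm V$ may cancel. Fast QR iterations for Hermitian plus low rank matrices do exist \cite{egg}, but we know of no proof of \eqref{eq:goal} for any fast method when $k>1$. General eigensolvers with a convergence proof in finite precision \cite{bgs,col} have at least cubic cost, and they control only the error on the sum $H+UV^*$.

In this paper we address the second problem. For $H$ of order $N$ and bandwidth at most $k$, we give a randomized algorithm that achieves \eqref{eq:goal} at an expected cost of $O(N^2k^2)$ up to logarithmic factors (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}). Chance affects the running time, but not the error bound. The bound does not depend on the norms of $U$ and $V$, nor on the conditioning of the eigenvalues. It is proportional to the machine precision unless more than $k$ eigenvalues of $H$ form a cluster, and in that case at most half of the digits are lost. Block comrade matrices for a fixed Jacobi basis have no such clusters. For them we deduce backward stability on the matrix polynomial in working precision, at an expected cost of $O(n^2k^4)$ up to logarithmic factors (Theorem~\ref{thm:poly}).

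The algorithm never forms a Hessenberg matrix. It keeps $H$ banded and confines all the large numbers to a diagonal corner of size $2k$, where they are handled with multiplicative errors. Eigenvalues are found one at a time by sampling the determinant, and are removed by unitary transformations that restore this form. The link between the two stages is an alternative: at every point, either the determinant is computed accurately, or the point can be deflated.

Several ingredients have a history. Deflation by rotations built from an eigenvector is familiar from pole assignment \cite{mp}, and the need for residuals that are small relative to the tails of the vector was stressed by Mastronardi and Van Dooren \cite{mvd}. Multiplicative errors are the basic tool for accurate singular value decompositions \cite{dgesvd}. Our search combines Weyl's subdivision with Graeffe's root powering; see \cite{pan97}, and \cite{pan24} for randomized subdivision driven by evaluations. The passage back to the polynomial perturbs a dual basis, in the spirit of \cite{dlpv}.

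Section~\ref{sec:main} fixes the model and states the main theorem. Section~\ref{sec:red} introduces the pencils on which the algorithm works. Section~\ref{sec:find} shows how to find one eigenvalue, and Section~\ref{sec:defl} shows how to remove it and completes the proof. Matrix polynomials are the subject of Section~\ref{sec:poly}, and Section~\ref{sec:conc} lists what remains open.

\section{Structured backward errors for arbitrary rank}\label{sec:main}

\subsection{Arithmetic and notation}

We use the standard model of complex floating point arithmetic with square roots and unit roundoff $\eps$, without overflow or underflow. Norms are spectral unless marked otherwise. Throughout, $N\ge2$ and $1\le k\le N$.

A \emph{polynomial bound} is a quantity $cN^c$ with $c$ an absolute constant, and $a\lesssim b$ means that $a/b$ is at most a polynomial bound. We always assume that $1/\eps$ exceeds a sufficiently large polynomial bound. For a vector $x$, we write $x_{\ge j}$ for the vector obtained by setting its first $j-1$ entries to zero, and similarly for $x_{>j}$ and $x_{\le j}$.

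We rely on the classical error analysis of rotations, reflections and Gaussian elimination \cite[Chapters 9 and 19]{higham}. We also take the following for granted.
\begin{description}
\item[Hermitian routines.] Hermitian eigendecompositions and singular value decompositions are computed with relative backward error $\lesssim\eps$, and with factors within $\lesssim\eps$ of unitary ones, at their usual cost \cite[Chapter 8]{gvl}. This cost is cubic for a dense matrix, and amounts to $O(N^2)$ rotations for a banded Hermitian one.
\item[Sampling.] Roots of unity, and independent uniformly distributed points of the unit circle, are available with error $\lesssim\eps$.
\end{description}
Nothing is assumed about the convergence of any non-Hermitian eigensolver.

\subsection{The main theorem}

For a Hermitian matrix with eigenvalues $h_1\le\dots\le h_N$, put
\[
\gamma(H):=\min\Bigl\{1,\ \min_{1\le i\le N-k}(h_{i+k}-h_i)\Bigr\}.
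\]
It is convenient to collect the size of the low rank part in a diagonal factor, which will not be perturbed at all.

\begin{theorem}\label{thm:main}
Let $H\in\C^{N\times N}$ be Hermitian with bandwidth at most $k$ and $\norm H\le1$. Let $X\in\C^{N\times k}$ have orthonormal columns, and let $Y\in\C^{k\times N}$ satisfy $\norm Y\le1$; these normalizations need only hold up to $\lesssim\eps$. Let $D$ be any nonnegative $k\times k$ diagonal matrix, and put $\ell:=\log(1/\eps)+\log\log(4+\norm D)$.

There is a randomized algorithm that terminates with probability one, uses $O(Nk)$ storage and an expected number
\[
O(N^2k^2\,\ell\log\ell\,\log^3N)
\]
of operations, and returns $z_1,\dots,z_N\in\C$. On every terminating run these are the eigenvalues, with multiplicities, of
\begin{equation}\label{eq:main}
H+\delta H+(X+\delta X)D(Y+\delta Y),\qquad
\norm{\delta H},\ \norm{\delta X},\ \norm{\delta Y}\lesssim\min\Bigl\{\frac{\eps}{\gamma(H)},\sqrt\eps\Bigr\}.
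\end{equation}
If the transformations applied on the right are also stored, their product is within $\lesssim\eps$ of a unitary matrix that brings \eqref{eq:main} to Schur form.
\end{theorem}

As in \cite{nrv}, $\delta H$ is not required to be Hermitian or banded. The bound is not a first order one: no terms have been neglected.

\begin{corollary}\label{cor:main}
Let $H\ne0$ be Hermitian with bandwidth at most $k$, let $U,V\in\C^{N\times k}$ be nonzero, and put $\gamma:=\gamma(H/\norm H)$. At the cost stated above, with $\norm U\norm V/\norm H$ in place of $\norm D$, one computes the exact eigenvalues of a matrix \eqref{eq:goal} with
\[
\frac{\norm{\delta H}}{\norm H},\ \frac{\norm{\delta U}}{\norm U},\ \frac{\norm{\delta V}}{\norm V}\lesssim\min\{\eps/\gamma,\sqrt\eps\}.
\]
If the algorithm is run with unit roundoff $\eps^2$ and the output is rounded to precision $\eps$, the three ratios are $\lesssim\eps$ regardless of $\gamma$.
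\end{corollary}

\begin{proof}
Scale so that $\norm H_F=\norm V_F=1$. Compute a thin singular value decomposition $XDW^*$ of $U$, and set $Y=W^*V^*$. These steps perturb each of $H,U,V$ by a relative amount $\lesssim\eps$. In \eqref{eq:main}, take $U+\delta U=(X+\delta X)DW^*$ and $(V+\delta V)^*=W(Y+\delta Y)$.

For the last claim, let $ZTZ^*$ be a Schur decomposition of \eqref{eq:goal}. Changing each $z_i$ to $z_i(1+\rho_i)$ amounts to multiplying on the right by $I+Z\diag(\rho_i)Z^*$. This factor can be absorbed in $\delta H$ and $\delta V$.
\end{proof}

\section{Reduced pencils}\label{sec:red}

Two polynomial bounds act as parameters. The first, $\kappa_1$, is fixed in Lemma~\ref{lem:search}. The second, $\kappa_2$, is fixed last, in Section~\ref{sec:proof}. The polynomial bounds hidden in our lemmas do not depend on $\kappa_2$.

We begin by diagonalizing $H$, applying each rotation to $X$ and $Y$ as it is generated. This costs $O(N^2k)$. Let $\gamma_0:=\sqrt{\kappa_2\eps}$. If the sorted computed eigenvalues have $h_{i+k}-h_i<\gamma_0$ for some $i$, we add $2i\gamma_0$ to $h_i$ for every $i$. This can happen only if $\gamma(H)\le2\gamma_0$.

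From now on $H=\diag(h_i)$ denotes the resulting matrix, $\gamma:=\gamma(H)$, and $\eta:=\eps/\gamma$. In both cases $\eta$, and the change made to $H$, obey the bound in \eqref{eq:main} for the original matrix. Moreover,
\begin{equation}\label{eq:eta}
\norm H\le\tfrac32,\qquad \eps\le\eta\le\gamma/\kappa_2 .
\end{equation}
It is therefore enough to prove \eqref{eq:main} for the new $H$ with errors $\lesssim\eta$. Set
\[
p:=2k,\qquad \omega:=\frac{\gamma}{8\sqrt N},\qquad s:=\frac1{\max\{1,\norm D\}},\qquad
f(i):=\begin{cases}1,&i\le2p,\\ i-p,&i>2p.\end{cases}
\]
The rows of a matrix with index greater than $p$ will be called its \emph{lower rows}.

\begin{definition}\label{def:red}
A pencil $A-zB$ of order $m\le N$ is \emph{reduced} if
\begin{enumerate}
\item[(R1)] $B=\diag(b_i)$, with $s/2\le b_i\le2$ for all $i$, and $b_i=1$ for $i>p$;
\item[(R2)] $\norm A\le4$, $A_{ij}=0$ for $j<f(i)$, and the block $(A_{ij})_{i,j>p}$ is Hermitian;
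\item[(R3)] for every $z\in\C$, the lower rows of $(A-zB)/\max\{1,|z|\}$ form a matrix whose smallest singular value is at least $\omega$.
\end{enumerate}
\end{definition}

The Hermitian block has bandwidth $p$, so a reduced pencil takes $O(Nk)$ storage. Condition (R3), which is void for $m\le p$, bounds a distance to uncontrollability \cite{eising}. To enforce it we have enlarged the corner from $k$ to $2k$. We denote by $E$ the first $k$ columns of the identity of order $N$.

\begin{lemma}\label{lem:red}
In $O(N^2k)$ operations one computes a reduced pencil of order $N$ such that $B=\diag(\max\{D,I\}^{-1},I)$, up to one rounding in each entry, and
\begin{equation}\label{eq:red}
\norm{Q_0E-X}\lesssim\eps,\qquad \norm{A-B(Q_0^*HQ_0+EDYQ_0)}\lesssim\eps
\end{equation}
for a unitary $Q_0$. Furthermore $\norm A\le3$, and {\rm(R3)} holds with $\gamma/(7\sqrt N)$ in place of $\omega$.
\end{lemma}

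\begin{proof}
Let the columns of $X'\in\C^{N\times k}$ be the indicator vectors of the residue classes modulo $k$. We construct $Q_0$ such that $Q_0^*[X\ X']$ is upper triangular with nonnegative diagonal, and $Q_0^*HQ_0$ has bandwidth $p$.

This is a standard band reduction \cite{gr}, which can be organized as follows. Split the indices into blocks of size $p$, the last one possibly smaller, and bring them in from the bottom. When a block is added, a QR factorization of the top two block rows of the current part of $[X\ X']$ creates a bulge of one block in the Hermitian matrix. Then $O(N/p)$ further QR factorizations, each of size at most $2p\times p$, chase it out. All transformations are also applied to $Y$. The total cost is $O(N^2k)$, and the backward errors on $H$, $[X\ X']$ and $Y$ are $\lesssim\eps$.

Since $X$ has nearly orthonormal columns, $Q_0^*X$ is within $\lesssim\eps$ of $E$. The entries of $BED$ are at most $1+O(\eps)$, so $A$ can be formed as in \eqref{eq:red}, and $\norm A\le3$.

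It remains to check (R3). Let $y$ be a unit vector whose entries sum to zero on each residue class. In each class at most one index has $|h_i-z|<\gamma/2$, and the entry of $y$ at that index is minus the sum of the others. Hence
\[
1\le N\sum_{|h_i-z|\ge\gamma/2}|y_i|^2\le\frac{4N}{\gamma^2}\norm{y^*(H-zI)}^2.
\]
For $|z|\ge3$ we also have $\norm{y^*(H-zI)}\ge|z|/2$. So in all cases
\[
\norm{y^*(H-zI)}\ge\frac{\gamma}{6\sqrt N}\max\{1,|z|\}.
\]
Every unit vector in the span of the last $N-p$ columns of $Q_0$ is within $\lesssim\eps$ of such a $y$. The claim follows from \eqref{eq:red} and \eqref{eq:eta} when $\kappa_2$ is large enough.
\end{proof}

\section{Finding one eigenvalue}\label{sec:find}

In this section $A-zB$ is a reduced pencil of order $m$, and $\chi(z):=\det(A-zB)$. This polynomial has degree $m$, and its zeros have modulus at most $\norm{B^{-1}A}\le8/s$.

\subsection{Probing a point}

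\begin{lemma}\label{lem:probe}
Given a floating point number $z$, a procedure of cost $O(Nk^2)$ does one of the following.
\begin{enumerate}
\item[(a)] It \emph{accepts} $z$ and returns $x$, with $\frac12\le\norm x\le2$, such that $r:=(A-zB)x$ satisfies
\begin{equation}\label{eq:res}
|r_i|\lesssim\eta\max\{1,|z|b_i\}\quad(i\le p),\qquad
|r_i|\lesssim\eps\norm{x_{\ge f(i)}}\quad(i>p).
\end{equation}
\item[(b)] It \emph{rejects} $z$ and returns $|\chi(z)|$ with relative error at most $1/\kappa_1$. In this case $\chi$ has no zero within distance $\kappa_1\eps\max\{1,|z|\}$ of $z$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Delta:=\diag(\max\{1,|z|b_i\})$ and $L:=\Delta^{-1}(A-zB)$, so that $\norm L\le5$. For $i=m,m-1,\dots,p+1$, apply on the right a reflection $Z_i$, acting on columns $f(i),\dots,i$, that annihilates row $i$ to the left of the diagonal.

Since $f$ is nondecreasing, the zeros in (R2) are preserved. Rows already processed are untouched, and no lower row extends more than $2p$ places to the right of the diagonal. Each reflection thus affects $O(p)$ rows, and the cost is $O(Nk^2)$. With $Z_i$ denoting exactly unitary reflections close to the computed ones,
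\[
(L+\delta L)Z_m\cdots Z_{p+1}=\begin{bmatrix}F&G\\0&R\end{bmatrix},\qquad\norm{\delta L}\lesssim\eps .
\]
Here $F$ has order $\min\{m,p\}$, $R$ is upper triangular, $\norm G\le6$, and $\norm{R^{-1}}\le2/\omega$ by (R3). Compute the singular value decomposition of $F$, and absorb its backward error in $\delta L$. Let $\tau:=\kappa\eps/\omega$, where the polynomial bound $\kappa$ is large enough in terms of $\kappa_1$. Then $\tau\lesssim\eta$, and $\tau\le1$ by \eqref{eq:eta}.

\emph{If $\sigma_{\min}(F)>\tau$, we reject.} The block triangular form gives
\[
\norm{(L+\delta L)^{-1}}\le\frac{15}{\tau\omega}=\frac{15}{\kappa\eps}.
\]
So $|\det F\det R\det\Delta|$ equals $|\chi(z)|$ up to a relative error that is a fixed polynomial bound divided by $\kappa$. Also $\norm{\Delta^{-1}(z'-z)B}\le2|z'-z|/\max\{1,|z|\}$ for any $z'$. Both assertions in (b) follow for large $\kappa$.

\emph{Otherwise we accept.} Let $v$ be the computed right singular vector for $\sigma_{\min}(F)$. Pad it with zeros, and apply $Z_{p+1},\dots,Z_m$ in turn to obtain $x$. Then $\norm{Lx}\lesssim\eta$, which gives the first part of \eqref{eq:res}.

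Fix $i>p$. The reflections $Z_i,\dots,Z_m$ act only on indices $\ge f(i)$. So, if $L_i$ is row $i$ of $L$, there is a row $\delta_i$ supported on those indices, with $\norm{\delta_i}\lesssim\eps$, such that $(L_i+\delta_i)Z_m\cdots Z_i$ vanishes in the columns before $i$. Let $w$ be the computed vector just before $Z_i$ is applied. It has $w_{\ge i}=0$, and
\[
x=Z_m\cdots Z_i(w+\delta w),\qquad \norm{\delta w}\lesssim\eps\norm{w_{\ge f(i)}}\le2\eps\norm{x_{\ge f(i)}}.
\]
Since $(L_i+\delta_i)Z_m\cdots Z_iw=0$, we get $|L_ix|\lesssim\eps\norm{x_{\ge f(i)}}$. If $|z|\le32N$, this is the second part of \eqref{eq:res}.

If $|z|>32N$, a factor $|z|$ has to be removed. Partition after index $p$, and recompute the lower part $x_2$ of $x$ from
\[
(zI-A_{22})x_2=A_{21}x_1
\]
by banded Gaussian elimination without pivoting. Throughout the elimination the off-diagonal entries stay below $8$ in modulus and the pivots stay above $|z|/2$, so the multipliers are $O(1/|z|)$. By the componentwise bound for Gaussian elimination \cite[Theorem 9.4]{higham}, the backward error is banded, with entries $\lesssim\eps$ off the diagonal and $\lesssim\eps|z|$ on it. The right-hand side is exactly zero in rows $i>2p$. Hence, for $i>p$,
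\[
|r_i|\lesssim\eps\bigl(\norm{x_{\ge f(i)}}+|zx_i|\bigr),\qquad |zx_i|\le4\norm{x_{\ge f(i)}}+|r_i| .
\]
Together these give the second part of \eqref{eq:res}. As $\norm{(I-A_{22}/z)^{-1}}\le2$, the recomputation moves $x$ by $\lesssim\eps$, so the first part remains valid.
\end{proof}

\subsection{A randomized search}

The search is not asked to approximate a zero of $\chi$, which may be impossible in the available precision. It only has to run into an accepted point. Until it does, all the determinants that it sees are accurate.

\begin{lemma}\label{lem:search}
If $\kappa_1$ is a large enough polynomial bound, an accepted point can be found with an expected number $O(\ell\log\ell\,\log^3N)$ of probes.
\end{lemma}

\begin{proof}
We stop as soon as a probe is accepted.

\emph{A proximity test.} Let $g:=\lceil\log_2N\rceil$, $M:=4g(g+4)$ and $\zeta:=e^{2\pi\mathrm i/M}$. Let $\lambda_1,\dots,\lambda_m$ be the zeros of $\chi$. For a center $c$ with $\chi(c)\ne0$,
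\begin{equation}\label{eq:graeffe}
\Theta(t,\theta):=\prod_{l=0}^{M-1}\frac{|\chi(c+te^{\mathrm i\theta}\zeta^l)|}{|\chi(c)|}
=\prod_{i=1}^m\bigl|1-a_ie^{\mathrm iM\theta}\bigr|,\qquad a_i:=\Bigl(\frac t{\lambda_i-c}\Bigr)^M .
\end{equation}
Given a radius $\rho$, put $t_j:=\rho(1+j/(2g))$ for $0\le j\le2g$. Then $(t_{j+1}/t_j)^M\ge2^{g+4}\ge16N$. The test $\mathcal T(c,\rho)$ evaluates $\Theta(t_j,\theta)$, by probing the points in \eqref{eq:graeffe}, for every odd $j$ and for $T$ independent uniform angles $\theta$. It is \emph{positive} if some computed value is at least $2$. We claim that, when the computed values have relative error at most $1/10$,
\begin{enumerate}
\item[(i)] if the test is positive, there is a zero within $4\rho$ of $c$;
\item[(ii)] if there is a zero within $\rho$ of $c$, the test is negative with probability at most $(2/3)^T$.
\end{enumerate}

For (i), in the absence of such a zero we have $|a_i|\le2^{-M}\le1/(16N)$, and so $\Theta\le e^{1/16}$.

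For (ii), let $\nu_j$ count the zeros within $t_j$ of $c$. Since $\nu_0\ge1$ and $\nu_{2g}\le2^g$, some odd $j$ has $\nu_{j+1}\le2\nu_{j-1}$. Fix this $j$ and write $\nu:=\nu_{j-1}\ge1$. By its Fourier series, $\log|1-ae^{\mathrm i\theta}|$ has mean $\max\{0,\log|a|\}$ and standard deviation at most $\min\{1,|a|\}$. So $\log\Theta(t_j,\theta)$ has mean at least $\nu\log16\ge2.7\nu$. By the triangle inequality in $L^2$, its standard deviation is at most $\nu_{j+1}+1/16\le2.1\nu$. Cantelli's inequality gives
\[
\Pr\{\Theta(t_j,\theta)\ge3\}\ge\frac{1.6^2}{1.6^2+2.1^2}>\frac13,
\]
which proves (ii). We call the event in (ii) a \emph{miss}. We now describe one run, assuming that no miss occurs and that all probes are rejected.

\emph{Finding the scale.} If $\mathcal T(0,1)$ is positive, set $R_0:=1$. Otherwise bisect the interval $[1,8/s]$ by geometric means, keeping a negative test $\mathcal T(0,\cdot)$ at the left end and a positive one at the right end. Stop when the ratio of the ends is at most $2$, and let $R_0$ be the right end. This takes $O(\ell)$ tests. There is now a zero of modulus at most $4R_0$, and either $R_0=1$ or no zero has modulus below $R_0/2$. Together with Lemma~\ref{lem:probe}(b), this shows that
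\begin{equation}\label{eq:far}
\text{every rejected point is at distance at least $\kappa_1\eps R_0/4$ from all zeros.}
\end{equation}

\emph{Subdividing.} Start from the disc with center $0$ and radius $4R_0$. Given a disc of radius $\rho$ that contains a zero, cover it, with some margin, by $O(1)$ discs of radius $\rho/8$, and test each of them. One of the tests is positive. By (i), the disc of radius $\rho/2$ about its center contains a zero. Stop as soon as the radius falls below $\kappa_1\eps R_0/4$, which takes $O(\ell)$ tests. The last center has been probed, and its rejection contradicts \eqref{eq:far}.

\emph{Accuracy.} The probes are made at rounded versions of the points in \eqref{eq:graeffe}. While we find the scale, a point $z$ is displaced by $\lesssim\eps|z|$. While we subdivide, all points have modulus $O(R_0)$ and are displaced by $\lesssim\eps R_0$. By Lemma~\ref{lem:probe}(b) and \eqref{eq:far}, respectively, the displacement divided by the distance to the zeros is at most a fixed polynomial bound over $\kappa_1$. The same is then true of the relative error in each of the $2M$ values of $|\chi|$ that enter $\Theta$. We fix $\kappa_1$ so large that $\Theta$ has relative error at most $1/10$, and that rounding the centers does not spoil the coverings.

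A run without a miss therefore meets an accepted point. A run has $O(\ell)$ tests, so with $T=O(\log\ell)$ the probability of a miss before the first acceptance is at most $1/2$. If a run ends, or cannot continue, without an acceptance, we start a new one.
\end{proof}

\section{Deflation}\label{sec:defl}

\subsection{Removing an accepted point}

We allow additive errors on $A$, but only multiplicative errors on $B$, whose entries may be arbitrarily small. The following lemma provides them. The underlying task resembles the downdating of a singular value decomposition \cite{ge}. Its proof is postponed to Section~\ref{sec:corner}.

\begin{lemma}\label{lem:corner}
Let $\Sigma$ be a positive diagonal matrix of order $q$, with $2\le q\le N$. Let $\xi\in\C^q$ be nonzero, and put $y:=\Sigma\xi$. In $O(q^3)$ operations one computes a positive diagonal matrix $\widehat\Sigma$ of order $q-1$ and, with error $\lesssim\eps$, orthonormal bases $Z_\perp$ of $\xi^\perp$ and $Q_\perp$ of $y^\perp$, such that
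\[
\widehat\Sigma=(I+E_1)\,Q_\perp^*\Sigma Z_\perp\,(I+E_2),\qquad\norm{E_1},\norm{E_2}\lesssim\eps .
\]
Up to relative errors $\lesssim\eps$, the entries of $\widehat\Sigma$ lie between the extreme entries of $\Sigma$.
\end{lemma}

\begin{lemma}\label{lem:defl}
Let $(A,B)$ be a reduced pencil of order $m\ge2$, and let $z,x$ be as in Lemma~\ref{lem:probe}(a). In $O(Nk^2)$ operations one computes a pencil $(A',B')$ of order $m-1$ such that
\begin{equation}\label{eq:defl}
Q^*(A+\delta A)Z=\begin{bmatrix}z\beta&*\\0&A'\end{bmatrix},\qquad
Q^*(I+E_1)B(I+E_2)Z=\begin{bmatrix}\beta&*\\0&B'\end{bmatrix}.
\end{equation}
Here $\beta>0$, $\norm{\delta A},\norm{E_1},\norm{E_2}\lesssim\eta$, and $Q,Z$ are unitary and known in factored form with error $\lesssim\eps$.

The new pencil has the zeros, the symmetry and the unit entries required in Definition~\ref{def:red}. The bounds in {\rm(R2)} and {\rm(R3)} deteriorate by $\lesssim\eta$, and those in {\rm(R1)} by a relative amount $\lesssim\eps$.
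\end{lemma}

\begin{proof}
Let $q:=\min\{m,p+1\}$. We first move $x$ into its leading $q$ entries, and then work in the corner.

\emph{Step 1: the band.} Annihilate $x_m,\dots,x_{q+1}$, in this order, by rotations in adjacent planes, skipping any trailing zeros. Let $G$ be the product of the exact rotations determined by the floating point vector $x$. The computed rotations differ from them by $\lesssim\eps$. By (R1), $G$ commutes with $B$.

Consider $G$, or any of its partial products, and call its columns $g_j$. Each $g_j$ is supported on indices $\ge j-1$, and is of one of two kinds:
\[
g_j=e_j,\qquad\text{or}\qquad j>p\ \text{ and }\ g_j=\alpha_je_{j-1}+\beta_jx_{\ge j},\quad|\beta_j|\,\norm{x_{\ge j}}\le1 .
\]
We count as being of the second kind the columns that have been rotated, and also $g_{p+1}$ if $x_{p+1}$ is the last nonzero entry of $x$. Every column that follows one of the second kind is orthogonal to $x$.

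If $g_j=e_j$, then (R2) gives $g_i^*Ag_j=0$ for $i>\max\{j,p\}+p+1$. Suppose that $g_j$ is of the second kind and $i>j+p$. On the support of $g_i$ we have $l\ge j+p$, hence $f(l)\ge j$, and therefore
\[
(Ag_j)_l=\beta_j(Ax)_l=\beta_j(zx_l+r_l).
\]
Since $g_i^*x=0$, the second part of \eqref{eq:res} yields
\begin{equation}\label{eq:band}
|g_i^*Ag_j|\le|\beta_j|\,\norm{r_{\ge j+p}}\lesssim\eps .
\end{equation}

By symmetry, in every exact intermediate matrix the entries of the Hermitian block outside bandwidth $p+1$ are $\lesssim\eps$. The first $p$ columns vanish below row $2p+1$. We may thus apply each rotation in $O(p)$ operations, storing one triangle of the Hermitian block and discarding whatever falls outside this pattern. Discarding is an orthogonal projection for the Frobenius norm. So each rotation increases the Frobenius distance from the exact intermediate matrix by $\lesssim\eps$, and the errors only add up.

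In the full product $G$, a column $g_j$ with $j>p$ is of the first kind only if $x_{\ge j}=0$, and then $g_i=e_i$ for all $i\ge j$. Hence \eqref{eq:band} holds for all $j>p$ and $i>j+p$. We set these entries, and their mirror images, to zero. The result is a matrix $A_1$ with
\[
\norm{A_1-G^*AG}\lesssim\eps,\qquad (A_1)_{ij}=0\quad\text{for } i>2p+1,\ j<i-p .
\]

\emph{Step 2: the corner.} Let $\xi\in\C^q$ be the computed leading part of $G^*x$, and write $\tilde x:=\left[\begin{smallmatrix}\xi\\0\end{smallmatrix}\right]$. By \eqref{eq:res},
\[
|(A_1\tilde x)_i-zb_i\xi_i|\lesssim\eta\max\{1,|z|b_i\}\quad(i\le q),\qquad |(A_1\tilde x)_i|\lesssim\eps\quad(i>q).
\]
Compute $w:=A_1\tilde x$, and replace $\xi_i$ by $w_i/(zb_i)$ for each $i\le q$ with $|z|b_i>1$. This moves $\xi$, and hence $A_1\tilde x$, by $\lesssim\eta$. The new vector has a small residual without any scaling:
\[
\tilde r:=(A_1-zB)\tilde x,\qquad\norm{\tilde r}\lesssim\eta .
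\]
Thus $A_2:=A_1-\tilde r\tilde x^*/\norm{\tilde x}^2$ is within $\lesssim\eta$ of $A_1$, and $A_2\tilde x=zB\tilde x$.

Apply Lemma~\ref{lem:corner} to $\Sigma=\diag(b_1,\dots,b_q)$ and $\xi$, and put
\[
Z_1:=\diag\bigl([\,\xi/\norm\xi\ \ Z_\perp],I\bigr),\qquad Q_1:=\diag\bigl([\,y/\norm y\ \ Q_\perp],I\bigr),\qquad\beta:=\norm y/\norm\xi .
\]
The first columns of $Q_1^*BZ_1$ and $Q_1^*A_2Z_1$ are $\beta e_1$ and $z\beta e_1$. Let $B':=\diag(\widehat\Sigma,I)$, and let $A'$ be the computed trailing block of order $m-1$ of $Q_1^*A_1Z_1$, which costs $O(Nk^2)$. Then \eqref{eq:defl} holds with $Q=GQ_1$ and $Z=GZ_1$.

The rows of $A_1$ beyond $2p+1$ vanish in the first $p+1$ columns, and Step 2 does not touch the block with indices beyond $p+1$. So $A'$ has the zeros and the symmetry of (R2), and clearly $\norm{A'}-\norm A\lesssim\eta$.

Finally, take any $z'\in\C$. The rows of $Q^*(A-z'B)Z$ beyond $p+1$ are orthonormal combinations of the lower rows of $(A-z'B)Z$. Their smallest singular value is therefore no smaller than before. They differ from the lower rows of $A'-z'B'$, preceded by a zero column, by a matrix of norm $\lesssim\eta$ that does not depend on $z'$. This proves the assertion about (R3).
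\end{proof}

\subsection{Proof of Lemma~\ref{lem:corner}}\label{sec:corner}

Order the entries of $\Sigma$ as $b_1\ge\dots\ge b_q$. Since $\xi^*\Sigma w=y^*w$, the matrix $\Sigma$ maps $y^\perp$ onto $\xi^\perp$. Let
\[
\Sigma\widetilde Q=\widetilde ZS,\qquad S=\diag(\sigma_1,\dots,\sigma_{q-1}),
\]
be an exact singular value decomposition of this restriction. By interlacing, $b_j\ge\sigma_j\ge b_{j+1}$. The idea is to build a Hermitian matrix of moderate norm whose absolute eigenvalue gaps dominate the relative gaps of the $\sigma_j$.

\emph{Rough singular values.} Fix $j$, and let $\alpha:=\norm{\xi_{\le j}}$ and $\beta:=\norm{y_{>j}}$, which are not both zero. Let $\tau_j$ be the median of $b_{j+1}$, $\beta/\alpha$ and $b_j$. We claim that
\begin{equation}\label{eq:rough}
\tau_j/\sqrt2\le\sigma_j\le\sqrt2\,\tau_j .
\end{equation}
If $\beta>0$, consider the vectors $w=v-(y^*v)\,y_{>j}/\beta^2$ with $v=v_{\le j}$. They form a subspace of $y^\perp$ of dimension $j$. As $|y^*v|\le\alpha\norm{\Sigma v}\le\alpha\norm{\Sigma w}$, they satisfy
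\[
\norm w^2\le(b_j^{-2}+\alpha^2/\beta^2)\norm{\Sigma w}^2 .
\]
Hence $\sigma_j\ge\min\{b_j,\beta/\alpha\}/\sqrt2$, which is also true if $\beta=0$. With $\sigma_j\ge b_{j+1}$, this gives the lower bound in \eqref{eq:rough}. The upper bound is the same statement for the inverse map $\Sigma^{-1}\colon\xi^\perp\to y^\perp$.

\emph{Two computable matrices.} For $\tau>0$ put
\[
C_\tau:=\tau(\tau^2I+\Sigma^2)^{-1/2},\qquad S_\tau:=\Sigma(\tau^2I+\Sigma^2)^{-1/2},\qquad u_\tau:=C_\tau y/\norm{C_\tau y},
\]
and let $\varphi_\tau(\sigma):=\tau^2/(\tau^2+\sigma^2)$ and $\psi_\tau(\sigma):=\tau\sigma/(\tau^2+\sigma^2)$. The graph $\{(w,\Sigma w/\tau):w\in y^\perp\}$ is the image of $u_\tau^\perp$ under the isometry $v\mapsto(C_\tau v,S_\tau v)$. Writing the first block column of its orthogonal projector in two ways, we find
\begin{align*}
P_\tau&:=C_\tau(I-u_\tau u_\tau^*)C_\tau=\widetilde Q\varphi_\tau(S)\widetilde Q^*,\\
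R_\tau&:=S_\tau(I-u_\tau u_\tau^*)C_\tau=\widetilde Z\psi_\tau(S)\widetilde Q^* .
\end{align*}
The numbers $\tau_j$, and the entries of $C_{\tau_j}$, $S_{\tau_j}$ and $u_{\tau_j}$, involve no cancellation and have relative errors $\lesssim\eps$. So in $O(q^3)$ operations we obtain, with absolute error $\lesssim\eps$,
\[
P:=\sum_jP_{\tau_j}=\widetilde Q\varphi(S)\widetilde Q^*,\qquad R:=\sum_jR_{\tau_j}=\widetilde Z\psi(S)\widetilde Q^*,
\]
where $\varphi:=\sum_j\varphi_{\tau_j}$ and $\psi:=\sum_j\psi_{\tau_j}$.

Let $\rho_{ij}:=|\sigma_i-\sigma_j|/\max\{\sigma_i,\sigma_j\}$. By \eqref{eq:rough}, both $\varphi_{\tau_j}(\sigma_j)$ and $\psi_{\tau_j}(\sigma_j)$ are at least $1/3$. All the $\varphi_\tau$ are decreasing, so for $\sigma_i\ge\sigma_j$ we have
\begin{equation}\label{eq:gaps}
\varphi(\sigma_j)-\varphi(\sigma_i)\ge\varphi_{\tau_i}(\sigma_j)-\varphi_{\tau_i}(\sigma_i)\ge\tfrac29\rho_{ij}.
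\end{equation}

\emph{One eigendecomposition.} Diagonalize the computed $P$. Discard the eigenvector for the smallest eigenvalue, which approximates the null vector $y$; this eigenvalue is separated from the others by about $1/3$ or more. Sort the rest by increasing eigenvalue. They are within $\lesssim\eps$ of the columns of $Q_\perp:=\widetilde QW$, where $W$ is unitary and $\norm{\varphi(S)W-W\varphi(S)}\lesssim\eps$. By \eqref{eq:gaps},
\begin{equation}\label{eq:W}
|W_{ij}|\,\rho_{ij}\lesssim\eps .
\end{equation}

The $(i,j)$ entry of $SW-WS$ is therefore $\lesssim\eps\max\{\sigma_i,\sigma_j\}$. Splitting this matrix into two triangles gives $SW-WS=F_1S+SF_2$ with $\norm{F_1},\norm{F_2}\lesssim\eps$. That is, $S=(W+F_1)S(W-F_2)^{-1}$. With $Z_\perp:=\widetilde ZW$ we obtain
\[
Q_\perp^*\Sigma Z_\perp=W^*SW=(I+W^*F_1)\,S\,(I-W^*F_2)^{-1}.
\]

It remains to compute $Z_\perp$ and $S$. The functions $\varphi_\tau$ and $\psi_\tau$ are bounded and Lipschitz in $\log\sigma$, uniformly in $\tau$. So their values at $\sigma_i$ and $\sigma_j$ differ by $O(\rho_{ij})$. By \eqref{eq:W}, up to errors $\lesssim\eps$,
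\[
P_\tau Q_\perp e_j=\varphi_\tau(\sigma_j)Q_\perp e_j,\qquad R_\tau Q_\perp e_j=\psi_\tau(\sigma_j)Z_\perp e_j .
\]
Normalizing the columns of $RQ_\perp$ thus gives $Z_\perp$ with error $\lesssim\eps$. The number
\[
\hat\sigma_j:=\tau_j\norm{R_{\tau_j}Q_\perp e_j}\big/\norm{P_{\tau_j}Q_\perp e_j}
\]
equals $\sigma_j$ up to a relative error $\lesssim\eps$. We take $\widehat\Sigma:=\diag(\hat\sigma_j)$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Start from the pencil of Lemma~\ref{lem:red}. While the order exceeds one, find an accepted point by Lemma~\ref{lem:search}, output it, and deflate it by Lemma~\ref{lem:defl}. At order one, output the quotient of the two remaining numbers.

The initial pencil satisfies Definition~\ref{def:red} with a margin, which in (R3) is $\gamma/(56\sqrt N)$. The total loss in $N-1$ deflations is $\lesssim\eta\le\gamma/\kappa_2$. We now fix $\kappa_2$ so large that every pencil is reduced, and that the earlier appeals to \eqref{eq:eta} are justified. The bounds on cost and storage follow from the lemmas.

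The errors of successive steps add up. Indeed, in \eqref{eq:defl}, replacing $A'$ by $A'+\delta A'$ adds $\diag(0,\delta A')$ to the first matrix. Replacing $B'$ by $(I+E_1')B'(I+E_2')$ multiplies the second by $\diag(1,I+E_1')$ and $\diag(1,I+E_2')$. Neither operation changes the first column. By induction, for the initial pencil $(A,B)$ there are
\[
\widetilde A=A+\delta A,\qquad\widetilde B=(I+E_1)B(I+E_2),\qquad\norm{\delta A},\norm{E_1},\norm{E_2}\lesssim\eta,
\]
and unitary $Q,Z$, such that $Q^*\widetilde AZ$ and $Q^*\widetilde BZ$ are upper triangular with diagonal quotients $z_1,\dots,z_N$. So $Z$ brings $\widetilde B^{-1}\widetilde A$ to a Schur form with this diagonal.

Since $\norm A\le3$, the factor $(I+E_1)^{-1}$ can be absorbed in the additive error. By \eqref{eq:red},
\[
\widetilde B^{-1}\widetilde A=(I+E_2)^{-1}\bigl(Q_0^*HQ_0+EDYQ_0+B^{-1}\Gamma\bigr),\qquad\norm\Gamma\lesssim\eta .
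\]
Row $i$ of $\Gamma$ is multiplied here by $D_{ii}(1+O(\eps))$ if $i\le k$ and $D_{ii}>1$, and by $1$ otherwise. Hence $B^{-1}\Gamma=ED\Gamma_1+\Gamma_2$ with $\norm{\Gamma_1},\norm{\Gamma_2}\lesssim\eta$. It follows that $Q_0\widetilde B^{-1}\widetilde AQ_0^*$ has the form \eqref{eq:main}, with
\begin{gather*}
H+\delta H=Q_0(I+E_2)^{-1}(Q_0^*HQ_0+\Gamma_2)Q_0^*,\\
X+\delta X=Q_0(I+E_2)^{-1}E,\qquad \delta Y=\Gamma_1Q_0^* .
\end{gather*}
Its Schur vectors are the columns of $Q_0Z$. Undoing the initial diagonalization completes the proof. \qed

\section{Matrix polynomials in orthogonal bases}\label{sec:poly}

\subsection{Block comrade matrices}

Let $\phi_0=1,\phi_1,\dots$ be the orthonormal polynomials, with positive leading coefficients, of a probability measure with infinite support in $[-1,1]$. Put
\[
\Lambda:=\max_{0\le j\le n}\ \max_{x\in[-1,1]}|\phi_j(x)|,\qquad N:=nk .
\]
In this section, polynomial bounds are polynomial in both $N$ and $\Lambda$. The recurrence coefficients are assumed to be known with error $O(\eps)$.

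With $\Phi:=[\phi_{n-1},\dots,\phi_0]^T$, the three term recurrence reads
\begin{equation}\label{eq:rec}
(xI-J)\Phi(x)=a\phi_n(x)e_1,
\end{equation}
where $J$ is symmetric and tridiagonal, $\norm J\le1$, and $0<a\le1$. The eigenvalues of $J$ are the zeros $r_j$ of $\phi_n$, and its unit eigenvectors are $v_j:=\Phi(r_j)/\norm{\Phi(r_j)}$.

We need two consequences of Markov's inequality. First, the vectors $\Phi(r_j)$ are mutually orthogonal and have norm at least $1$, while $\norm{\Phi'}\le n^{5/2}\Lambda$ on $[-1,1]$. Second, differentiating \eqref{eq:rec} at $r_j$ and multiplying by $v_j^T$ gives $\norm{\Phi(r_j)}=a\phi_n'(r_j)\,v_j^Te_1$. Therefore
\begin{equation}\label{eq:markov}
|r_i-r_j|\ge\frac1{n^{5/2}\Lambda}\quad(i\ne j),\qquad a\,|v_j^Te_1|\ge\frac1{n^2\Lambda}.
\end{equation}

Let $H:=J\otimes I_k$ and $\mathbf\Phi:=\Phi\otimes I_k$, and recall that $E=e_1\otimes I_k$. A $k\times k$ matrix polynomial can be written as
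\[
P(x)=\sum_{j=0}^nP_j\phi_j(x)=P_n\phi_n(x)+c\,\mathbf\Phi(x),\qquad c:=[P_{n-1}\ \cdots\ P_0],
\]
and we set $\norm P:=\norm{[P_n\ \ c]}$. If $P_n$ is invertible, the eigenvalues of $P$, with multiplicities, are those of the block comrade matrix $H-aEP_n^{-1}c$; see \cite{barnett,lvv}.

\subsection{Mapping the errors back}

The analysis in \cite{nrv} expands a determinant, and so does not apply when $k>1$. We use a similarity instead. It does not depend on $P$, and this is why the final error is linear in $\norm P$.

\begin{lemma}\label{lem:feedback}
Let $\norm{\delta H},\norm{\delta E}\le e$, where $1/e$ exceeds a large enough polynomial bound. Then there are $T\in\C^{N\times N}$ and $K\in\C^{k\times N}$ with $\norm{T-I},\norm K\lesssim e$ and
\[
E+\delta E=TE,\qquad(H+\delta H)T=T(H-aEK).
\]
\end{lemma}

\begin{proof}
In this proof, matrix polynomials are measured by their maximum norm on $[-1,1]$. Given $F$ of size $N\times k$ and degree at most $n$, we first solve
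\begin{equation}\label{eq:lin}
(xI-H)\Psi(x)-aE\psi(x)=F(x)
\end{equation}
for $\Psi$ and $\psi$ of degree less than $n$. Let $V_j:=v_j^T\otimes I_k$. Define $\psi$ by interpolation, and then $\Psi$ by division:
\[
\psi(r_j):=-\frac{V_jF(r_j)}{a\,v_j^Te_1},\qquad V_j\Psi(x):=\frac{V_j\bigl(F(x)+aE\psi(x)\bigr)}{x-r_j}.
\]
The numerator on the right vanishes at $r_j$, so $\Psi$ is a polynomial and \eqref{eq:lin} holds. The Lagrange polynomials for the nodes $r_j$ are $\Phi(r_j)^T\Phi(x)/\norm{\Phi(r_j)}^2$, and are bounded by $\sqrt n\Lambda$. With \eqref{eq:markov}, and Markov's inequality for the quotient, this shows that the linear map $\mathcal R\colon F\mapsto(\Psi,\psi)$ has norm $\lesssim1$.

By the contraction principle, the equation
\[
(\Psi,\psi)=\mathcal R\bigl(\delta H(\mathbf\Phi+\Psi)+a\,\delta E(\phi_nI+\psi)\bigr)
\]
has a solution of norm $\lesssim e$. Write $\mathbf\Phi+\Psi=T\mathbf\Phi$ and $\psi=K\mathbf\Phi$. By orthonormality, $\norm{T-I},\norm K\lesssim e$. The equation says that
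\[
(xI-H-\delta H)T\mathbf\Phi=a(E+\delta E)(\phi_nI+K\mathbf\Phi).
\]
Substitute $x\mathbf\Phi=H\mathbf\Phi+a\phi_nE$. Comparing the coefficients of $\phi_n$ gives the first identity of the lemma, and comparing those of $\mathbf\Phi$ gives the second.
\end{proof}

\begin{theorem}\label{thm:poly}
Let $P=\sum_{j=0}^nP_j\phi_j$ be a $k\times k$ matrix polynomial with $P_n\ne0$, and put $\ell:=\log(1/\eps)+\log\log(4+\norm P/\norm{P_n})$. A randomized algorithm, with an expected number $O(n^2k^4\,\ell\log\ell\,\log^3(nk))$ of operations, computes numbers $z_1,\dots,z_{nk}$ and nonzero vectors $w_1,\dots,w_{nk}$ with the following properties. Here $\lesssim$ hides a polynomial in $n$, $k$ and $\Lambda$.
\begin{enumerate}
\item The $z_i$ are the eigenvalues, with multiplicities, of one matrix polynomial $P+\delta P$ of degree $n$, with
\[
\norm{\delta P}\lesssim\eps\norm P,\qquad\norm{\delta P_n}\lesssim\eps\norm{P_n}.
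\]
If $P_n=I$, then $\delta P_n=0$.
\item Each $(z_i,w_i)$ is an exact eigenpair of a matrix polynomial within $\lesssim\eps\norm P$ of $P$, which may depend on $i$.
\end{enumerate}
\end{theorem}

\begin{proof}
Scale so that $\norm P\le1\lesssim\norm P$. Compute the singular value decomposition of $P_n$, apply its unitary factors to all coefficients, and raise to $\eps\norm{P_n}$ any smaller singular value. Within the stated errors we may then assume that $P_n=\Sigma$ is positive and diagonal. For a monic polynomial only the scaling is needed.

Apply Theorem~\ref{thm:main} with $X=E$, $D=\Sigma^{-1}$ and $Y=-ac$; the rounding of $D$ can be charged to $Y$. The matrix $H$ has bandwidth $k$, and each $r_j$ is an eigenvalue of multiplicity exactly $k$. So $1/\gamma(H)\lesssim1$ and $1/a\lesssim1$, by \eqref{eq:markov}. The $z_i$ are therefore the eigenvalues of
\[
H+\delta H-a(E+\delta E)\Sigma^{-1}(c+\delta c),\qquad\norm{\delta H},\norm{\delta E},\norm{\delta c}\lesssim\eps .
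\]
By Lemma~\ref{lem:feedback}, this matrix is similar to
\[
H-aE\Sigma^{-1}\tilde c,\qquad\tilde c:=\Sigma K+(c+\delta c)T .
\]
This is the block comrade matrix of $\Sigma\phi_n+\tilde c\,\mathbf\Phi$, and $\norm{\tilde c-c}\lesssim\eps$. The first claim follows.

For the second, fix $z=z_i$. The vector $\phi:=[\phi_n(z),\dots,\phi_0(z)]^T$ spans the kernel of the banded matrix
\[
\Omega:=[\,-ae_1\ \ \ zI-J\,]/\max\{1,|z|\}.
\]
We claim that $1/\sigma_{\min}(\Omega)\lesssim1$. This is clear for $|z|\ge2$. Otherwise, expand a unit vector $y$ in the basis $v_j$. By the first bound in \eqref{eq:markov}, all its coefficients except possibly one are $\lesssim\norm{y^*\Omega}$. The first column of $\Omega$ and the second bound in \eqref{eq:markov} then give the same for the remaining coefficient. This proves the claim.

Hence $O(n)$ rotations yield $\phi/\norm\phi$, up to a phase, with error $\lesssim\eps$. In $O(nk^2+k^3)$ operations we form $P(z)/\norm\phi$ and compute a right singular vector $w$ for its smallest singular value. Since $(P+\delta P)(z)$ is singular, $\norm{P(z)w}\lesssim\eps\norm\phi\norm w$. As in \cite{tisseur}, subtracting $\overline{\phi_j(z)}P(z)ww^*/(\norm\phi\norm w)^2$ from each $P_j$ makes $(z,w)$ an exact eigenpair.
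\end{proof}

\begin{corollary}
For the Chebyshev basis, and for the orthonormal Jacobi basis with fixed parameters $\alpha,\beta>-1$, Theorem~\ref{thm:poly} holds with error constants that are polynomial in $n$ and $k$ alone.
\end{corollary}

\begin{proof}
For Chebyshev polynomials, $\phi_j=\sqrt2\,T_j$ when $j\ge1$, so $\Lambda=\sqrt2$. For Jacobi polynomials, $\Lambda=O(n^{\max\{\alpha,\beta,-1/2\}+1/2})$ by \cite[Theorem 7.32.1 and (4.3.3)]{szego}.
\end{proof}

\section{Conclusions}\label{sec:conc}

The separate backward errors called for in \cite{nrv} can be attained for a correction of any rank to a banded Hermitian matrix. For fixed rank and bandwidth the expected cost is nearly quadratic, and this includes the cost of convergence. For matrix polynomials in the Chebyshev and Jacobi bases, the result is a solver that is backward stable on the coefficients in working precision. One perturbation accounts for all the eigenvalues, and each eigenvector has a small backward error of its own.

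The contribution is theoretical. We have not implemented the algorithm, and we have not tried to optimize the polynomial and logarithmic factors. In practice one would try a Newton iteration before the search of Lemma~\ref{lem:search}. This cannot harm stability, because any accepted point may be deflated, however it was found.

Three questions remain. The first is whether the cost can be lowered by a factor $k$, to match the monomial case \cite{amrvw2}. The second is whether working precision is enough when $H$ has clusters of more than $k$ eigenvalues. The third is whether the search can be made deterministic at the same cost.

\end{document}
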